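# Coalitional game with open-ended opinion exchange: efficiency without proportional risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalitional game with opinion exchange of Jiang, Roozbehani and Dahleh, players report private opinions about the payoff function over a network, bear a cost of lying, and receive the Shapley value of the average opinion. If risk aversion is exactly proportional to influence, the exchange is known to be efficient: at some Nash equilibrium the average opinion does not drift. We show that proportionality is necessary when the number of rounds is fixed, and we find the condition that replaces it when there is no last round. On any strongly connected network, with initial opinions in a convex set, an efficient ex post equilibrium then exists if and only if one weighted sum of Shapley values is bounded below on that set. For bounded opinions, such as monotone payoff functions, this holds at all levels of risk aversion. Under a nondegenerate Gaussian prior, an efficient Bayesian equilibrium exists at all levels of risk aversion. In both equilibria, players observe only their neighbors, stop lying after finitely many rounds, and converge to consensus. The limiting Bayesian core is therefore non-empty exactly when the core of the initial average opinion is. If all reports are public, the strategies can also be made optimal after every history.

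## I. Introduction

Coalitional game theory is widely used to divide a joint payoff in multi-agent systems, for example among the founders of a company. The classical theory takes the payoff of every sub-coalition to be commonly known. Participants often disagree about these payoffs, however, and each of them gains from being thought valuable.

Several lines of work address such disagreement. Bayesian versions of the core were introduced in [2] and [3], and [4] is a recent survey. Jiang, Roozbehani and Dahleh [1] let the players exchange opinions, and possibly lie, before the payoff is divided. Their Theorem 1 states that the exchange is efficient if the risk-averse factor $p_i$ of each player is proportional to her influence $t_i$. Their Theorem 2 gives a non-empty Bayesian core in the limit if, in addition, the ratio $p_i/t_i$ is large and the initial opinions are strictly supermodular. To our knowledge these are the strongest results for the model. They leave two difficulties. First, an arbitrarily small change in one player's preferences destroys proportionality. Second, the equilibrium of [1] has the players lie forever, so that in general they never agree.

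Other papers study strategic consensus under different assumptions. One paper [5] makes average consensus asymptotically incentive compatible, using a leader who collects taxes. Another [6] solves a one-shot reporting game with quadratic lying costs, in which the equilibrium consensus is in general distorted. A third [7] derives saturated and quantized reports from cheap talk among myopic agents.

This paper keeps the opinion dynamics and the cost per round of [1], and adds no leader, tax or side channel. It uses strategies that respond to earlier reports, in an exchange with no last round. There are three findings, all for strongly connected networks.

First, proportionality is replaced by an exact condition. For initial opinions in a convex set $\Omega$, an efficient ex post equilibrium exists if and only if
$$\inf_{v\in\Omega}\ \sum_i\frac{t_i}{p_i}\,\phi_i(v)>-\infty,$$
where $\phi$ is the Shapley value. Proportionality is the case in which this sum is constant. For monotone payoff functions the condition always holds. With a nondegenerate Gaussian prior and Bayesian equilibrium, no condition on $p$ is needed.

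Second, these equilibria reach consensus. A stable coalition thus exists in the limit whenever the initial average opinion has a non-empty core. It needs neither a large ratio $p_i/t_i$ nor supermodularity.

Third, a mismatch between influence and risk aversion has a price. The players pay it through lies that cancel in the average. We bound this price from below for ex post equilibria at unanimous initial opinions, and we meet the bound up to an explicit additive term.

Several ingredients come from earlier work. Inflated but fully revealing reports appear in [8], and signaling by burning utility in [9]. Charging a player for the effect of her report follows Groves [10], and the balancing step in the Gaussian case resembles [11]. Communication through actions on an observation graph is studied in [12]. Predicting a linear iteration from finitely many of its values is the idea of [13]. The usefulness of all listeners receiving the same message is known from the local broadcast model [14]. Enforcement by transfers of future payoff is standard in repeated games [15]. The new constraint here is that all communication and all charges in equilibrium must consist of lies that cancel exactly in every round.

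Section II reviews the model. Section III treats strategic players. There, Proposition 1 settles the fixed horizon, and Proposition 2 shows how neighbors can enforce a plan of lies. Theorems 1 and 2 give the efficiency results, Theorem 3 treats the Bayesian core, and Proposition 3 compares it with the equilibrium of [1]. Section IV makes the threats credible when reports are public. Section V gives an example, and Section VI concludes.

## II. Coalitional games and opinion exchange models

### A. Notations and definitions

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $m=2^n-2$. The network is a stochastic matrix $W=[w_{ij}]$. Player $i$ *hears* player $j\ne i$ if $w_{ij}>0$. Throughout, the network is strongly connected. Hence there is a unique probability vector $t$ with $t^\top W=t^\top$, and $0<t_i<1$. We call $t_i$ the influence of player $i$.

A *profile* is an element $u=(u_1,\dots,u_n)$ of $\mathcal P=(\mathbb R^m)^n$. With $|\cdot|$ the Euclidean norm, define
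$$\mathbb A[u]=\sum_it_iu_i,\qquad \|u\|^2=\sum_it_i|u_i|^2,\qquad \operatorname{var}[u]=\sum_it_i\,|u_i-\mathbb A[u]|^2 .$$
Let $\mathcal H=\{u\in\mathcal P:\mathbb A[u]=0\}$. We write $(Wu)_i=\sum_jw_{ij}u_j$, so that $\mathbb A[Wu]=\mathbb A[u]$. For $e\in\mathbb R^m$, the profile $\mathbf 1e$ has $e$ in every position. The profile $e^{(i)}$ has $e$ in position $i$ and zero elsewhere.

### B. Coalitional game

A payoff function $v:2^N\to\mathbb R$ is normalized by $v(\emptyset)=0$ and $v(N)=1$, and is identified with a vector in $\mathbb R^m$. It is *monotone* if $v(C)\le v(C')$ whenever $C\subseteq C'$. It is *supermodular* if $v(C\cup C')+v(C\cap C')\ge v(C)+v(C')$ for all $C,C'$.

For $g\in\mathbb R^n$, write $g(C)=\sum_{j\in C}g_j$. The *core* of $v$ consists of all $g$ with $g(N)=1$ and $g(C)\ge v(C)$ for every $C$. The Shapley value is
$$\phi_i(v)=\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\big(v(C\cup\{i\})-v(C)\big)=\frac1n+d_i\cdot v,$$
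which defines vectors $d_i\in\mathbb R^m$. If $v$ is supermodular, then $\phi(v)$ lies in the core of $v$ [16].

**Definition 1** ([1]). The *Bayesian core* of a profile of opinions $V=(v_1,\dots,v_n)$ is
$$\mathcal B(V)=\{g:\ g(N)\le1,\ \ g(C)\ge v_i(C)\text{ for all }i\text{ and all }C\subsetneq N\}.$$

**Lemma 1.** *For $i\neq j$ we have $d_i\cdot d_j=-|d_i|^2/(n-1)<0$. Moreover, $\sum_i\lambda_id_i=0$ if and only if all the $\lambda_i$ are equal.*

*Proof.* The Shapley values sum to $1$, so $\sum_id_i=0$. By symmetry, the $d_i$ have a common nonzero length, and all products $d_i\cdot d_j$ with $i\ne j$ are equal. Expanding $d_i\cdot\sum_jd_j=0$ gives the first claim. The Gram matrix of the $d_i$ is therefore a positive multiple of $nI-\mathbf 1\mathbf 1^\top$, whose kernel consists of the constant vectors. ∎

### C. Opinion consensus

In round $k=0,1,\dots$, player $i$ holds a private opinion $v_i[k]$ and reports $x_i[k]=v_i[k]+u_i[k]$. The vector $u_i[k]\in\mathbb R^m$ is her *lie*. Reports are simultaneous. Given a trust parameter $\theta\in(0,1)$ and $\rho=1-\theta$, opinions follow
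$$v_i[k+1]=\rho\,v_i[k]+\theta\sum_jw_{ij}x_j[k].\tag{1}$$
Let $V[k]$ be the profile of opinions, and let $\hat v[k]=\mathbb A[V[k]]$ be the average opinion. We use three consequences of (1).

First, averaging (1) gives
$$\hat v[k+1]=\hat v[k]+\theta\,\mathbb A[u[k]].\tag{2}$$
Second, if two plays have the same reports, their opinions satisfy
$$V'[k]-V[k]=\rho^k\,(V'[0]-V[0]).\tag{3}$$
Third, in a round without lies, $V[k+1]=\overline WV[k]$, where $\overline W=\rho I+\theta W$. This matrix is irreducible with positive diagonal, so $\overline W^k\to\mathbf 1t^\top$ geometrically.

## III. System dynamics with strategic players

Player $i$ has a risk-averse factor $p_i>0$. Her cost in one round is
$$\psi_i(u)=p_i\operatorname{var}[u]-\theta\,d_i\cdot\mathbb A[u].$$
With a *fixed horizon* $K\geq 1$, she minimizes $\sum_{k<K}\psi_i(u[k])$. By (2), this equals $p_i\sum_{k<K}\operatorname{var}[u[k]]-d_i\cdot\hat v[K]$ up to a constant, which is the objective of [1]. In an *open-ended* exchange, she minimizes
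$$J_i=\liminf_{K\to\infty}\sum_{k<K}\delta^k\psi_i(u[k]),$$
where $\delta\in(0,1]$ is fixed and arbitrary. The case $\delta=1$ is the objective of [1] with $K\to\infty$, and $\delta<1$ allows discounting. The parameters $W,\theta,p,\delta$ are common knowledge.

A strategy chooses $u_i[k]$ as a function of $v_i[0]$ and the reports made before round $k$. It is *local* if it uses only the player's own reports and those she hears.

**Definition 2.** A strategy profile is an *ex post equilibrium on* $\Omega\subseteq\mathbb R^m$ if, for every $V[0]\in\Omega^n$, all costs are finite and no player can lower her cost by deviating alone. Given a prior on $V[0]$, a profile of Borel strategies is a *Bayesian equilibrium* if all costs are integrable and no player can lower her expected cost with another Borel strategy. An equilibrium is *efficient* if its plays satisfy $\hat v[k]=\hat v[0]$ for all $k$, that is, $u[k]\in\mathcal H$ for all $k$.

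The equilibrium of [1] does not depend on the initial opinions, so it is of the ex post kind.

For $\nu\in\mathcal H$ and $c,e\in\mathbb R^m$, expanding the variance gives
$$\psi_i(\nu+\mathbf 1c+e^{(i)})=p_i\|\nu\|^2-\theta d_i\cdot c+t_i(2p_i\nu_i-\theta d_i)\cdot e+q_i|e|^2,\tag{4}$$
where $q_i=p_it_i(1-t_i)>0$. We measure the mismatch between influence and risk aversion by
$$b=\sum_i\frac{t_i}{p_i}\,d_i,\qquad\text{so that}\qquad b\cdot v=\sum_i\frac{t_i}{p_i}\Big(\phi_i(v)-\frac1n\Big).$$
By Lemma 1, $b=0$ if and only if $p_i\propto t_i$.

### A. Exchange with a fixed horizon

This subsection shows that the hypothesis of [1, Theorem 1] cannot be weakened while there is a last round.

**Proposition 1.** *With a fixed horizon, an equilibrium exists if and only if $p_i\propto t_i$. This holds for ex post equilibria on any non-empty set, and for Bayesian equilibria under any prior.*

*Proof.* If $b=0$, the constant lies
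$$u_i[k]=\frac{\theta d_i}{2p_i}\tag{5}$$
belong to $\mathcal H$ and make the term of (4) that is linear in $e$ vanish. This is the equilibrium of [1].

Conversely, let $u$ be the lies in the last round of an equilibrium, and put $\nu=u-\mathbf 1\mathbb A[u]$. Nobody can respond if player $i$ adds a constant $e$ to her last lie. So (4) forces $2p_i\nu_i=\theta d_i$ in the ex post case. In the Bayesian case it forces $2p_i\mathbb E\nu_i=\theta d_i$, where $\nu$ is square integrable because $\sum_i\psi_i=(\sum_ip_i)\operatorname{var}$. Multiplying by $t_i/p_i$ and summing over $i$ gives $\theta b=0$. ∎

The same argument, applied to any round, shows that an open-ended exchange with $b\neq0$ has no ex post equilibrium whose lies ignore the reports. From now on the exchange is open-ended.

### B. Enforcing a plan among neighbors

One deviation can never be detected: a player can act throughout as though she had a different initial opinion. We first compute its cost. We then show that every other deviation can be deterred. Put
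$$B=\frac{\theta}{1-\delta\rho},\qquad \alpha=\frac1{1-\delta\rho^2}\ge1 .$$
To a sequence of lies in $\mathcal H$ we attach its *total variance* $\Phi$ and its *weighted sum* $y$:
$$\Phi=\sum_{k\ge0}\delta^k\|u[k]\|^2,\qquad y=\sum_{k\ge0}(\delta\rho)^ku[k].\tag{6}$$
Along such a sequence, $J_i=p_i\Phi$. If $\Phi<\infty$, the second series converges in $\mathcal H$ by the Cauchy–Schwarz inequality.

**Lemma 2.** *Suppose a play from the initial profile $r$ has lies in $\mathcal H$ and $\Phi<\infty$. If the same reports are made from the initial profile $r-e^{(i)}$, then*
$$J_i/p_i=\Phi+t_i\,(2y_i-Bd_i/p_i)\cdot e+\alpha\,t_i(1-t_i)|e|^2 .$$

*Proof.* By (3), the new lies are $u[k]+\rho^ke^{(i)}$. Apply (4) with $c=0$, multiply by $\delta^k$, and sum. ∎

All our equilibria begin with the lies
$$y_i^*=\frac B2\Big(\frac{d_i}{p_i}-b\Big),\qquad\text{which satisfy}\qquad y^*\in\mathcal H,\quad 2y_i^*-Bd_i/p_i=-Bb.\tag{7}$$

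**Definition 3.** Let $\Lambda=2(\delta\rho^2)^{-(n^2+1)}$. A *scheme* is a pair of continuous maps $\Phi:\mathcal P\to\mathbb R$ and $y:\mathcal P\to\mathcal H$ such that, for some $\varepsilon>0$ and all $r\in\mathcal P$,
$$\Phi(r)\ge\|y^*\|^2+\varepsilon+\Lambda\|y(r)-y^*\|^2.\tag{8}$$
For $V\in\mathcal P$, $e\in\mathbb R^m$ and $r=V+e^{(i)}$, define
$$G_i(V,e)=\Phi(r)-\Phi(V)+t_i\big(2y_i(r)-Bd_i/p_i\big)\cdot e+t_i(1-t_i)|e|^2.$$

The next lemma realizes the values of a scheme with two additional rounds of lies.

**Lemma 3.** *For every scheme there is $\eta>0$ with the following property. Let $1\le T\le n^2+1$ and $u[0]=y^*$, and let $u[1],\dots,u[T-1]\in\mathcal H$ have norm at most $2\eta$. Then for each $r\in\mathcal P$ there are $u[T],u[T+1]\in\mathcal H$ such that, with all later lies zero, the sums (6) equal $\Phi(r)$ and $y(r)$. These two profiles depend continuously on $r$ and the earlier lies.*

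*Proof.* Choose $\eta$ with $4(n^2+\Lambda n^4)\eta^2\le\varepsilon$, and fix $h\in\mathcal H$ with $\|h\|=1$. Let $Y=y(r)-\sum_{k<T}(\delta\rho)^ku[k]$, so that $\|Y\|\le\|y(r)-y^*\|+2n^2\eta$. For $s\in\mathbb R$, put
$$u[T]=(\delta\rho)^{-T}Y+\delta\rho\,s\,h,\qquad u[T+1]=-s\,h .$$
The weighted sum equals $y(r)$ for every $s$. The total variance is a quadratic polynomial in $s$ with a constant positive leading coefficient. At $s=0$ it is at most
$$\|y^*\|^2+4n^2\eta^2+\tfrac\Lambda2\|Y\|^2\le\|y^*\|^2+\Lambda\|y(r)-y^*\|^2+4(n^2+\Lambda n^4)\eta^2\le\Phi(r).$$
Hence it takes the value $\Phi(r)$. Choose the largest such $s$, which is continuous in the data by the quadratic formula. ∎

**Proposition 2.** *For every scheme there is a profile of local Borel strategies with the following properties, for every initial profile $V\in\mathcal P$.*

1. *If nobody deviates, all lies belong to $\mathcal H$, they vanish from round $n^2+3$ on, and $J_i=p_i\Phi(V)$.*
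2. *If only player $i$ deviates, and $e=u_i[0]-y_i^*$, then $J_i\ge p_i\big(\Phi(V)+G_i(V,e)\big)$.*

*Proof.* **Step 1: the plan.** For each $r\in\mathcal P$ we define the reports $x^r[k]$ to be made from the initial profile $r$. Let $z[k]$ be the reports that would result from the lies $y^*$ in round $0$ and no lies afterwards:
$$z[0]=r+y^*,\qquad z[1]=\rho r+\theta Wz[0],\qquad z[k+1]=\overline Wz[k]\quad(k\ge1).$$
Take $\eta$ from Lemma 3. Fix a continuous injective map $f:\mathbb R^m\to\mathbb R^m$ with $|f|\le\eta\min_jt_j$, such as a small multiple of the coordinatewise arctangent.

The distance from player $o$ to player $l$ is the length of a shortest chain from $o$ to $l$ in which each player hears the previous one. Assign the rounds $n+1,\dots,n^2$ to the $n(n-1)$ ordered pairs $(o,l)$ with $o\ne l$, one round per pair. Do this so that, for each $o$, the players $l$ appear in order of nondecreasing distance from $o$. In the round $k$ assigned to $(o,l)$, put
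$$a_l[k]=f(r_o)/t_l,\qquad a_o[k]=-f(r_o)/t_o,\qquad a_j[k]=0\quad(j\ne o,l).$$
Put $a[k]=0$ for $k\le n$. For $k\le n^2$, define $x^r[k]=z[k]+a[k]$.

Let $V^r[k]$ be the resulting opinions, and let $\omega[k]=V^r[k]-z[k]$. Then $\omega[1]=0$, and $\omega[k+1]=\rho\,\omega[k]+\theta Wa[k]$ for $1\le k\le n^2$. Each $a[k]$ lies in $\mathcal H$ and has $\max_j|a_j[k]|\le\eta$. By induction, the same holds for $\omega[k]$. Thus for $1\le k\le n^2$ the lies $a[k]-\omega[k]$ belong to $\mathcal H$ and have norm at most $2\eta$.

Complete this sequence of lies by Lemma 3 with $T=n^2+1$. This defines $x^r[k]$ for all $k$, continuously in $r$.

**Step 2: what the plan reveals.** We claim two properties.

* (R) For any player $l$, the reports $x_l^r[0],\dots,x_l^r[n^2]$ determine $r$.
* (L) The report $x_j^r[k]$ is determined by $r_j$ and the earlier reports of the players whom $j$ hears.

By the Cayley–Hamilton theorem, every power of $\overline W$ is a linear combination of $I,\overline W,\dots,\overline W^{n-1}$. So for $k\geq1$, $z_l[k]$ is a known linear combination of $z_l[1],\dots,z_l[n]$. These are the reports of $l$ in rounds $1,\dots,n$. Anyone who has seen them can compute $z_l[k]$, and can recover $a_l[k]$ once $x_l^r[k]$ is reported.

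The reports of $l$ therefore give $f(r_o)$, and hence $r_o$, for each $o\ne l$. They also give $r_l=x_l^r[0]-y_l^*$. This proves (R).

We prove (L) by induction on $k$, so the earlier reports of $j$ herself are available. For $k\le n$, (L) follows from the recursion for $z$.

For $n<k\le n^2$, player $j$ can compute $z_j[k]$, and it remains to find $a_j[k]$. This is immediate unless the round is assigned to a pair $(o,j)$. In that case $j$ hears a player $l$ who is strictly closer to $o$. If $l=o$, then $j$ has known $r_o$ since round $0$. Otherwise the round of $(o,l)$ has passed, and $j$ has recovered $f(r_o)$ from it.

For $k>n^2$, player $j$ knows $r$ by (R), because she hears at least one player. This proves (L).

**Step 3: the strategies.** In round $k$, call $r\in\mathcal P$ *consistent for $j$* if $r_j=v_j[0]$ and all reports that $j$ has heard so far agree with $x^r$. If such an $r$ exists, player $j$ reports $x_j^r[k]$. By (L), the choice of $r$ does not matter. If none exists, she is *alarmed* and uses the lie
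$$u_j[k]=(k+1)\,\delta^{-k}d_j .$$
An alarmed player stays alarmed.

These strategies are local. By continuity of the plan, the set of unalarmed histories and the graph of the prescribed report over it are $\sigma$-compact, so the strategies are Borel. If nobody deviates, $V$ remains consistent for everyone, and the reports are $x^V$. This proves property 1.

**Step 4: deviations that cause an alarm.** Suppose that only $i$ deviates and that some $j\neq i$ becomes alarmed. In any later round, put $\zeta=\mathbb A[u[k]]-u_j[k]$. Then $\operatorname{var}[u[k]]\ge t_j|\zeta|^2$. By Lemma 1,
$$\psi_i(u[k])\ge p_it_j|\zeta|^2-\theta d_i\cdot\zeta-\theta d_i\cdot u_j[k]\ge-\frac{\theta^2|d_i|^2}{4p_it_j}+\frac{\theta(k+1)\delta^{-k}|d_i|^2}{n-1}.$$
Hence $J_i=+\infty$, and property 2 holds.

**Step 5: all other deviations.** Suppose that no $j\ne i$ is ever alarmed. By (R), each such $j$ has a unique consistent profile $r^j$ after round $n^2$. A profile consistent in one round is consistent in all earlier rounds, so $r^j$ is consistent for $j$ in every round. Thus all reports that $j$ makes or hears agree with $x^{r^j}$.

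Now apply (R) twice more. If $j\ne i$ hears $l\ne i$, then $r^j=r^l$. If $j$ and $j'$ both hear $i$, then $r^j=r^{j'}$. Every $j\neq i$ is reached from $i$ by a chain that does not return to $i$. Hence all the $r^j$ equal a single profile $r$, and $r_j=v_j[0]$ for $j\ne i$.

Somebody hears $i$, so the reports of $i$ also agree with $x^r$. Round $0$ then gives $r_i=v_i[0]+e$. The play therefore has the reports $x^r$ and the initial profile $V=r-e^{(i)}$. Lemma 2 and $\alpha\ge1$ give property 2. ∎

### C. Players with arbitrary risk aversion

By Proposition 2, it is enough to find a scheme whose $G_i$ are nonnegative. The following theorem is our main result.

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^m$ be non-empty and convex, and let $\beta=\inf_{v\in\Omega}b\cdot v$. The open-ended exchange has an efficient ex post equilibrium on $\Omega$ if and only if $\beta>-\infty$. More precisely:*

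*(a) If $\beta>-\infty$, then for every $\varepsilon>0$ there is such an equilibrium in local strategies, in which nobody lies from round $n^2+3$ on. Its total variance is*
$$B\,(b\cdot\hat v[0]-\beta)+\|y^*\|^2+\varepsilon .$$

*(b) In every efficient ex post equilibrium on $\Omega$, local or not, and for every $v\in\Omega$, the total variance from the initial profile $\mathbf 1v$ is at least $B\,(b\cdot v-\beta)$.*

*Proof.* (a) Take the scheme
$$y(r)=y^*,\qquad \Phi(r)=\|y^*\|^2+\varepsilon+B\max\{0,\ b\cdot\mathbb A[r]-\beta\}.$$
For $V\in\Omega^n$ we have $b\cdot\mathbb A[V]\ge\beta$. Hence $\Phi(V+e^{(i)})-\Phi(V)\ge Bt_i\,b\cdot e$ for every $e\in\mathbb R^m$. By (7),
$$G_i(V,e)\ge t_i(1-t_i)|e|^2\ge0.\tag{9}$$
Proposition 2 now gives the equilibrium.

(b) Let $\Phi(V)$ and $y(V)$ denote the sums (6) along the equilibrium play from $V\in\Omega^n$. They are finite because the costs are. Suppose that $V-e^{(i)}\in\Omega^n$ for every $i$. At the initial profile $V-e^{(i)}$, player $i$ can make the reports she would have made at $V$. The other players then make their reports from $V$ as well. This deviation is not profitable, so Lemma 2 gives
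$$\Phi(V-e^{(i)})\le\Phi(V)+t_i\big(2y_i(V)-Bd_i/p_i\big)\cdot e+\alpha t_i|e|^2 .$$
Average over $i$. Since $y(V)\in\mathcal H$, its terms cancel:
$$\frac1n\sum_i\Phi(V-e^{(i)})\le\Phi(V)-\frac{B\,b\cdot e-\alpha|e|^2}{n}.\tag{10}$$

We have assumed no regularity of $\Phi$, so we iterate (10) along a random walk. Fix $v,v'\in\Omega$ and an integer $Q\geq1$, and let $e=(v-v')/Q$. Start from $\mathbf 1v$. At each step, choose a player $i$ uniformly and independently, and subtract $e^{(i)}$. Stop at the first time $\tau$ at which some player has been chosen $Q$ times. Then $\tau\le nQ$, and by convexity the walk stays in $\Omega^n$.

Summing (10) in expectation up to time $\tau$, and using $\Phi\ge0$, gives
$$\Phi(\mathbf 1v)\ge\frac{\mathbb E\tau}{nQ}\Big(B\,b\cdot(v-v')-\frac{\alpha|v-v'|^2}{Q}\Big).$$
As $Q\to\infty$, the law of large numbers gives $\tau/(nQ)\to1$ in probability. The ratio is bounded, so $\mathbb E\tau/(nQ)\to1$. Thus $\Phi(\mathbf 1v)\ge B\,b\cdot(v-v')$, and the supremum over $v'$ gives (b). Since $\Phi(\mathbf 1v)$ is finite, $\beta>-\infty$ is necessary. ∎

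*Remark 1.* If $p_i\propto t_i$, then $b=0$ and the theorem applies with $\Omega=\mathbb R^m$. If $\Omega$ is bounded, it applies to every $p$. In particular, let $\Omega$ be the set of monotone payoff functions. Their Shapley values range over all probability vectors, so
$$b\cdot v-\beta=\sum_i\Big(\frac{t_i}{p_i}-\min_j\frac{t_j}{p_j}\Big)\phi_i(v).$$
The price of efficiency thus grows with the shares of players whose influence is large relative to their risk aversion.

The opinions in [1] are Gaussian samples, so they are unbounded. On $\Omega=\mathbb R^m$, Theorem 1 shows that proportionality is necessary for an efficient ex post equilibrium. It becomes unnecessary once the players share a Gaussian prior.

**Theorem 2.** *Suppose that $V[0]$ has a Gaussian prior with nonsingular covariance. For all $p_1,\dots,p_n>0$, the open-ended exchange has an efficient Bayesian equilibrium in local strategies, in which nobody lies from round $n^2+3$ on.*

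*Proof.* Write $V=V[0]=(v_1,\dots,v_n)$. Let $\mu$ be its mean, and let $\Gamma=[\Gamma_{ij}]$ be its covariance in $m\times m$ blocks. Define a block matrix $M$ by
$$M_{jj}=\Gamma_{jj},\qquad M_{ij}=-\frac{t_j}{1-t_j}\Gamma_{jj}\quad(i\ne j),$$
and put $L=M\Gamma^{-1}$. Since $\sum_it_iM_{ij}=0$ for each $j$, the map $L$ takes values in $\mathcal H$.

Let $\zeta_i=v_i-\mu_i-(L(V-\mu))_i$. This vector is centered and jointly Gaussian with $v_i$. Its covariance with $v_i$ is $\Gamma_{ii}-M_{ii}=0$. Hence $\mathbb E[\zeta_i\mid v_i]=0$.

For $\kappa>0$, put
$$y(r)=y^*-\kappa L(r-\mu),$$
$$\Phi(r)=\|y^*\|^2+1+\frac{B^2|b|^2}{2\kappa}+B\,b\cdot\mathbb A[r-\mu]+\kappa\|r-\mu\|^2 .$$
Since $|\mathbb A[r-\mu]|\le\|r-\mu\|$, we have $\Phi(r)\ge\|y^*\|^2+1+\frac\kappa2\|r-\mu\|^2$. Choose $\kappa$ so small that, for all $u$, $e$ and $i$,
$$2\Lambda\kappa\|Lu\|^2\le\|u\|^2,\qquad 2\kappa\,e\cdot L_{ii}e\le(1-t_i)|e|^2 .$$
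The first inequality gives (8), so $(\Phi,y)$ is a scheme.

By (7), the terms of $G_i$ that contain $b$ cancel. The second inequality then gives
$$G_i(V,e)=2\kappa t_i\,\zeta_i\cdot e+t_i\big((1-t_i+\kappa)|e|^2-2\kappa\,e\cdot L_{ii}e\big)\ge\kappa t_i\big(2\zeta_i\cdot e+|e|^2\big).$$

Use the strategies of Proposition 2. Their costs $p_i\Phi(V)$ are integrable. Under any deviation by $i$, the vector $e=u_i[0]-y_i^*$ is chosen before any report is heard, so it is a function of $v_i$. The right side above is at least the integrable variable $-\kappa t_i|\zeta_i|^2$. Its conditional expectation given $v_i$ is $\kappa t_i|e|^2\ge0$. By property 2, the deviation does not lower the expected cost. ∎

*Remark 2.* Theorem 2 covers the sampling model of [1], where the $v_i[0]$ are independent $N(v,\sigma_i^2I)$ samples with $\sigma_i>0$, under any Gaussian prior on the ground truth $v$. The constant term of $\Phi$ can be very large, and we have not tried to minimize it.

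### D. Existence of stable coalition

As in [1], stability concerns the division of $v(N)$ after the exchange, when the costs of lying are sunk.

**Theorem 3.** *In the equilibria of Theorem 1(a) and Theorem 2, every opinion converges geometrically to $\hat v[0]$. Moreover:*

1. *The Bayesian core of the limit opinions is non-empty if and only if the core of $\hat v[0]$ is non-empty. In particular, it is non-empty if each $v_i[0]$ has a non-empty core.*
2. *If each $v_i[0]$ is supermodular, strictly or not, this Bayesian core contains $\phi(\hat v[0])$.*
3. *It contains the Bayesian core of every efficient play from the same initial opinions, at any round or in the limit.*

*Proof.* The average opinion is constant, and $V[k+1]=\overline WV[k]$ once the lies have stopped. Hence $V[k]\to\mathbf 1\hat v[0]$ geometrically.

The set $\mathcal B(\mathbf 1\hat v[0])$ contains the core of $\hat v[0]$. Conversely, any of its elements becomes a core allocation when the unspent amount $1-g(N)$ is given to one player. If $g^i$ is in the core of $v_i[0]$ for each $i$, then $\sum_it_ig^i$ is in the core of $\hat v[0]$. This proves 1.

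An average of supermodular functions is supermodular, so 2 follows from [16]. Finally, averaging the constraints of Definition 1 over $i$ gives $\mathcal B(V)\subseteq\mathcal B(\mathbf 1\mathbb A[V])$ for every profile $V$. This proves 3. ∎

When $p_i=p_ot_i$, Theorem 3 gives the conclusion of [1, Theorem 2] for every $p_o>0$, and under a weaker hypothesis on the opinions. The next proposition shows that this gain requires a change of equilibrium.

**Proposition 3.** *Let $p_i=p_ot_i$, let $W\ne\mathbf 1t^\top$, and let the players use the lies (5) forever. For any initial opinions, the Bayesian core of the limit opinions is empty when $p_o$ is small enough. If $\hat v[0]$ is additive, it is empty for every $p_o>0$.*

*Proof.* Let $D=(d_j/t_j)_j\in\mathcal H$. By irreducibility, $I-W$ is invertible on $\mathcal H$. So there is $\Delta\in\mathcal H$ with $(I-W)\Delta=WD$. The profile
$$V^*=\mathbf 1\hat v[0]+\frac{\theta}{2p_o}\Delta$$
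is a fixed point of (1) under the lies (5). Also, $V[k]-V^*=\overline W^k(V[0]-V^*)\to0$.

By Lemma 1, $(WD)_i=0$ only if row $i$ of $W$ equals $t^\top$. Hence $\Delta\ne0$. Since $\Delta\in\mathcal H$, some coalition $C$ has $\gamma=\max_i\Delta_i(C)>0$, while $\max_i\Delta_i(N\setminus C)\ge0$. Any $g\in\mathcal B(V^*)$ would therefore satisfy
$$1\ge g(C)+g(N\setminus C)\ge\hat v[0](C)+\hat v[0](N\setminus C)+\frac{\theta\gamma}{2p_o}.$$
This fails for small $p_o$. It fails for all $p_o$ if $\hat v[0]$ is additive. ∎

## IV. Playing with public reports

The alarm in Proposition 2 suffices for a Nash equilibrium, which is the notion used in [1]. However, it uses unbounded lies, and we do not claim that a player would want to carry it out. With public reports there is a better response. By (4), a lie shared by all players adds no variance, so it transfers payoff at no cost. The players can use such a transfer to take back the gain from a deviation.

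**Theorem 4.** *Suppose that the exchange is open-ended and every player observes all reports. Under the hypotheses of Theorem 1(a), or of Theorem 2, there is an efficient equilibrium of the same kind and with the same costs, with two further properties. In equilibrium play nobody lies from round $3$ on, so the conclusions of Theorem 3 hold. After every history of at least one round, and whatever the initial opinions, no player can lower her remaining cost by deviating alone.*

*Proof.* Take the scheme from the relevant theorem. Round $0$ makes $r=x[0]-y^*$ public. Let $\nu[0]=y^*,\nu[1],\nu[2],\dots$ be the lies given by Lemma 3 for this $r$ and $T=1$. Put
$$\pi_j[k]=t_j(2p_j\nu_j[k]-\theta d_j).$$
For $k\ge3$ we have $\nu[k]=0$ and $\pi_j[k]=-\theta t_jd_j$.

Let $\tilde v_j[k]$ be the opinions computed by (1) from the initial profile $r$ and the actual reports. Starting from $c[0]=0$, define
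$$\xi_j[k]=x_j[k]-\tilde v_j[k]-\nu_j[k]-c[k],\qquad c[k+1]=\frac1{\delta\theta}\sum_j\frac{\pi_j[k]\cdot\xi_j[k]}{|d_j|^2}\,d_j .$$
These quantities are public. The strategy of player $j$ is
$$u_j[k]=\nu_j[k]+c[k].$$

In any play, let $e_j[k]=u_j[k]-\nu_j[k]-c[k]$ be her departure from this strategy. Then $r_j-v_j[0]=e_j[0]$, so (3) gives
$$\xi_j[k]=e_j[k]-\rho^ke_j[0].\tag{11}$$
Without departures, $c\equiv0$ and the lies are $\nu$. The play is then efficient, with costs $p_i\Phi(V[0])$.

**Later rounds.** Fix any history of $k_0\ge1$ rounds. This fixes $r$, $\nu$, $\pi$, $c[k_0]$ and all $e_j[0]$. If everyone conforms from then on, $c[k]$ decays geometrically by (11), and the series of costs converges.

Now let $i$ alone depart, by $e_i[k]$ in rounds $k\ge k_0$. By (4), the departure in round $k$ adds $\delta^k(\pi_i[k]\cdot e_i[k]+q_i|e_i[k]|^2)$ to her cost. By (11), it changes $\xi_i[k]$ by $e_i[k]$ and changes no other $\xi$. The resulting change in $c[k+1]$ adds $-\delta^k\pi_i[k]\cdot e_i[k]$ to her cost in the next round. So, for $K>\max\{k_0,3\}$, her extra cost before round $K$ is
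$$S_K=q_i\sum_{k=k_0}^{K-1}\delta^k|e_i[k]|^2-\theta t_i\,\delta^{K-1}d_i\cdot e_i[K-1].\tag{12}$$
If $\sum_k\delta^k|e_i[k]|^2<\infty$, the last term tends to zero. Otherwise, completing the square in $e_i[K-1]$ gives
$$S_K\ge q_i\sum_{k=k_0}^{K-2}\delta^k|e_i[k]|^2-\frac{\theta^2t_i^2|d_i|^2}{4q_i}\to\infty .$$
In both cases $\liminf_KS_K\ge0$, so conforming is optimal.

**Round $0$.** Let $i$ alone deviate from the initial profile $V$, with $e_i[0]=e$. Then $r=V+e^{(i)}$. By the previous step, her best continuation is to conform, which gives $\xi_i[k]=-\rho^ke$ for $k\ge1$. By (4), her cost is then
$$p_i\Phi(r)+\sum_{k\ge0}(\delta\rho)^k\pi_i[k]\cdot e+q_i|e|^2=p_i\big(\Phi(V)+G_i(V,e)\big).\tag{13}$$
Thus property 2 of Proposition 2 holds for these strategies. The proofs of Theorem 1(a) and Theorem 2 now apply unchanged. ∎

*Remark 3.* These strategies give an approximate equilibrium at a fixed horizon $K\ge4$, where Proposition 1 may rule out an exact one. Take $\delta=1$ and the scheme of Theorem 1(a). Stopping after $K$ rounds removes the terms $k\ge K-1$ from the series in (13), which adds $t_i\rho^{K-1}d_i\cdot e$. Combine this with (9) and (12), and complete the squares. The play is still efficient, and for $V[0]\in\Omega^n$ player $i$ gains at most
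$$\big(\theta^2+\rho^{2K-2}\big)\frac{t_i|d_i|^2}{4p_i(1-t_i)}$$
from any deviation. This bound does not grow with $K$.

*Remark 4.* The price in Theorem 1(b) comes from the privacy of the opinions. Suppose that $\hat v[k]$ is broadcast for every $k\ge0$, as considered in [1, Section IV]. Then $\mathbb A[u[k]]$ is public by (2). Let every player use the lie $c[k]$, where $c[0]=0$ and $c[k+1]=(c[k]-\mathbb A[u[k]])/\delta$. The cancellation leading to (12) now holds from round $0$. In an open-ended exchange, never lying is therefore an equilibrium outcome for all $p$ and all initial opinions.

## V. Real world application

Consider two founders who divide the equity of a company. We take the data of the simulation in [1]:
$$W=\begin{bmatrix}0.3&0.7\\0.4&0.6\end{bmatrix},\qquad v_1[0]=(0.7,\,0.1),\qquad v_2[0]=(0.3,\,0.5).$$
The two coordinates are the payoffs of each founder working alone. Here $t=(4/11,\,7/11)$ and $d_1=-d_2=(1/2,-1/2)$. The initial Bayesian core is empty, since $0.7+0.5>1$.

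Suppose the founders are equally risk-averse, with $p_1=p_2=p$. Their influences differ, so the theorems of [1] do not apply. By Proposition 1, a negotiation with a fixed deadline has no equilibrium.

Now remove the deadline, take $\delta=1$, and let $\Omega$ be the set of monotone payoff functions. In the equilibrium of Theorem 1(a), the founders open with the exaggerations
$$y_1^*=\frac{7}{11p}\,d_1,\qquad y_2^*=\frac{4}{11p}\,d_2 .$$
They are truthful from round $7$ on, and the total variance of their lies is
$$\frac{15}{121p}+\frac{14}{121p^2}+\varepsilon .$$
Both opinions converge to $(49/110,\,39/110)$. The resulting Shapley division $(6/11,\,5/11)$ lies in the limiting Bayesian core for every $p>0$.

## VI. Conclusions and future work

With a fixed horizon, proportionality of risk aversion and influence is necessary and sufficient for an efficient equilibrium. With no last round and a convex set of opinions, the exact condition for an efficient ex post equilibrium is that a weighted sum of Shapley values be bounded below. Under a nondegenerate Gaussian prior, an efficient Bayesian equilibrium of the open-ended exchange always exists. These equilibria reach consensus, and they attain the largest Bayesian core compatible with efficiency.

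Like the results of [1], ours assert existence and do not select among equilibria. Three questions remain open. The first is whether credible threats, which Theorem 4 obtains from public reports, are available when players hear only their neighbors. The second is the exact least total variance, which Theorem 1 determines only at unanimous opinions and up to an additive term. The third concerns noisy or quantized reports, since our strategies rely on reading reports exactly.
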